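\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\val}{\operatorname{val}}
\newcommand{\dR}{{\bf R}}

\begin{document}

\title{A Direct Construction of Polynomial Games\\ with a Given Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Ashkenazi-Golan, Solan, and Zseleva showed that the value functions of finite two-player zero-sum games
with payoffs polynomial in one real parameter are exactly the continuous piecewise rational functions.
We give a short proof of their theorem.
Given a continuous function on $\dR$ with $n$ rational pieces,
we write down a $2n \times 2n$ game that has this value function,
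together with optimal strategies for both players.
\end{abstract}

\noindent\textbf{Keywords:} Polynomial game, value function, piecewise rational function.

\section{Introduction}

In a \emph{polynomial game},%
\footnote{The same name is used, following Dresher, Karlin, and Shapley (1950),
for games on the unit square whose payoff is a polynomial in the players' actions.
We do not deal with those games.}
each entry of the payoff matrix is a polynomial in a real parameter $Z$,
so that the value of the game is a function of this parameter.
Ashkenazi-Golan, Solan, and Zseleva (2020) showed that the functions obtained in this way
are precisely those that are continuous and piecewise rational.
The substance of their theorem is that every such function is obtained.
They derive this from seven closure properties of the set of value functions:
closure under negation, positive scaling, sums, maxima, products,
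reciprocals of functions that are bounded below by a positive constant,
and gluing at a point.
The required game results from repeated use of these operations.

This note replaces the closure properties and the inductions by a single payoff matrix.
Given a function $u$, each player names one of the intervals on which $u$ is rational.
If they name the same interval, they play a $2 \times 2$ game whose value on that interval is $u$.
If they name different intervals, the payoff is a polynomial that is at least $u$ on the interval named by the maximizer
and at most $u$ on the interval named by the minimizer.
Each player therefore guarantees $u$ by naming an interval that contains the parameter.

Several of our ingredients have precedents.
Ashkenazi-Golan, Solan, and Zseleva (2020) also bound the denominators away from zero,
obtain a quotient as the value of a $2 \times 2$ game (different from ours),
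and compare the function with steep polynomials that pass through a point of its graph.
Attaching a separating polynomial to each pair of pieces is a familiar device in the study of max-min representations;
see Madden (1989) and, for piecewise linear functions, Ovchinnikov (2002).
Our contribution is to arrange these ideas in one explicit game that can be solved by inspection.

Section~\ref{sec:model} contains the definitions and the theorem, and Section~\ref{sec:proof} proves both of its directions.
Section~\ref{sec:discussion} gives an example and further comments on earlier work.

\section{The Model and the Main Result}
\label{sec:model}

\begin{definition}
A \emph{polynomial game} $\Gamma = (A,B,G)$ consists of nonempty finite sets $A$ and $B$
and a matrix $G = (G_{a,b})_{a \in A, b \in B}$ of real polynomials in one variable $Z$.
Its \emph{value function} assigns to each $z \in \dR$ the value in mixed strategies, $\val(G(z))$,
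of the zero-sum game in which Player~1 chooses a row $a \in A$, Player~2 chooses a column $b \in B$,
and Player~2 pays Player~1 the amount $G_{a,b}(z)$.
\end{definition}

\begin{definition}
\label{def:piecewise}
We call $u : \dR \to \dR$ \emph{piecewise rational, with $n$ pieces,}
if for some $-\infty = h_1 < h_2 < \cdots < h_{n+1} = \infty$
the restriction of $u$ to each interval $(h_k,h_{k+1})$ is a rational function.\footnotemark\
We write $I_k$ for the closure in $\dR$ of $(h_k,h_{k+1})$.
\end{definition}

\footnotetext{For continuous $u$, it makes no difference whether the intervals are taken to be open, half-open, or closed;
see Statement~(B.1) below.}

We prove the following theorem.
The equivalence is the main result of Ashkenazi-Golan, Solan, and Zseleva (2020);
the bound on the size of the game comes from our construction.

\begin{theorem}
\label{theorem:main}
The value functions of polynomial games are exactly the continuous piecewise rational functions $u : \dR \to \dR$.
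Moreover, each such function with $n$ pieces is the value function of a polynomial game with $|A| = |B| = 2n$.
\end{theorem}

\section{Proofs}
\label{sec:proof}

We first choose the polynomials from which the payoff matrix will be built.

\begin{proposition}
\label{prop:polynomials}
Let $u : \dR \to \dR$ be continuous and piecewise rational,
with intervals $I_1,\ldots,I_n$ as in Definition~\ref{def:piecewise}.
\begin{enumerate}
\item[(B.1)]
For every $k$ there are polynomials $Q_k$ and $R_k$ such that $R_k \geq 1$ and $u = Q_k/R_k$ on $I_k$.
\item[(B.2)]
For every $i \neq j$ there is a polynomial $P_{ij}$ such that $P_{ij} \geq u$ on $I_i$ and $P_{ij} \leq u$ on $I_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $u = Q_k/R_k$ on $(h_k,h_{k+1})$, in lowest terms.
By continuity, $R_k u = Q_k$ on all of $I_k$.
Since $Q_k$ and $R_k$ have no common zero, $R_k$ has no zero in $I_k$, and hence has constant sign there.
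The absolute value of a polynomial attains its minimum on every closed interval, bounded or not.
Multiplying $Q_k$ and $R_k$ by a suitable constant therefore gives~(B.1).

For~(B.2), let $F$ be a polynomial with derivative
\[ F' = 1 + \sum_{k=1}^n (Q_k'R_k - Q_kR_k')^2. \]
In the interior of $I_k$ we have $R_k \geq 1$, and so $|u'| \leq |Q_k'R_k - Q_kR_k'| \leq F'$.
The functions $F+u$ and $F-u$ are thus continuous and have a nonnegative derivative outside a finite set,
so both are nondecreasing on $\dR$.
For $i < j$ set
\[ P_{ij} := u(h_j) - \bigl(F - F(h_j)\bigr), \qquad P_{ji} := u(h_j) + \bigl(F - F(h_j)\bigr). \]
Then $P_{ij} - u$ is nonincreasing, $P_{ji} - u$ is nondecreasing, and both vanish at $h_j$.
As $I_i \subseteq (-\infty,h_j]$ and $I_j \subseteq [h_j,\infty)$, this proves~(B.2) for both $P_{ij}$ and $P_{ji}$.
\end{proof}

\bigskip

We can now write down the game and solve it.

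\begin{proposition}
\label{prop:game}
Every continuous piecewise rational function $u : \dR \to \dR$ with $n$ pieces
is the value function of a $2n \times 2n$ polynomial game.
\end{proposition}

\begin{proof}
Take the polynomials of Proposition~\ref{prop:polynomials},
and let $G = (G^{ij})_{i,j=1}^n$ be the matrix made of the $2 \times 2$ blocks
\[
G^{kk} := Q_k \begin{pmatrix} 2 - R_k & 1 \\ 1 & 0 \end{pmatrix},
\qquad
G^{ij} := P_{ij} \begin{pmatrix} 1 & 1 \\ 1 & 1 \end{pmatrix} \quad (i \neq j).
\]
Fix $z \in \dR$, choose $k$ such that $z \in I_k$, and evaluate all functions at $z$.
Since $R_k \geq 1$, the vector $p := (1/R_k,\, 1 - 1/R_k)^T$ is a probability vector, and
\[
G^{kk} p
= \frac{Q_k}{R_k} \begin{pmatrix} 2 - R_k & 1 \\ 1 & 0 \end{pmatrix} \begin{pmatrix} 1 \\ R_k - 1 \end{pmatrix}
= \begin{pmatrix} u \\ u \end{pmatrix}.
\]
The block $G^{kk}$ is symmetric, so also $p^T G^{kk} = (u,u)$.

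If Player~1 mixes the $k$-th pair of rows according to $p$,
he receives $u$ against each column in the $k$-th pair,
and $P_{kj} \geq u$ against each column in the $j$-th pair, for $j \neq k$.
If Player~2 mixes the $k$-th pair of columns according to $p$,
she pays $u$ against each row in the $k$-th pair,
and $P_{ik} \leq u$ against each row in the $i$-th pair, for $i \neq k$.
Hence $\val(G(z)) = u(z)$.
\end{proof}

\bigskip

The remaining direction of Theorem~\ref{theorem:main} follows from a standard argument on basic solutions,
which goes back to Shapley and Snow (1950). We include it for completeness.

\begin{proposition}
\label{prop:converse}
The value function $u$ of every polynomial game $(A,B,G)$ is continuous and piecewise rational.
\end{proposition}

\begin{proof}
Continuity holds because
\[ |u(z) - u(z')| \leq \max_{a,b} |G_{a,b}(z) - G_{a,b}(z')|. \]
The number $u(z)$ is the maximum of $v$ over all $(x,v) \in \dR^A \times \dR$ that satisfy
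\[ x \geq 0, \qquad \sum_{a \in A} x_a = 1, \qquad v \leq \sum_{a \in A} x_a G_{a,b}(z) \quad (b \in B). \]
This polyhedron contains no line, so the maximum is attained at a vertex,
which is the unique solution of some $|A|+1$ of the constraints, taken as equalities.
There are finitely many ways to select these constraints.
By Cramer's rule, there is therefore a finite set $\mathcal F$ of rational functions such that
for every $z$ we have $u(z) = f(z)$ for some $f \in \mathcal F$.

Remove from $\dR$ the finitely many points at which a member of $\mathcal F$ has a pole or two distinct members agree,
and let $J$ be one of the open intervals that remain.
The sets $\{z \in J \colon u(z) = f(z)\}$, $f \in \mathcal F$, are finitely many disjoint relatively closed sets that cover $J$.
Since $J$ is connected, one of them is all of $J$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

As an example, let $u(z) = 1$ for $z \leq 1$ and $u(z) = 1/z$ for $z \geq 1$,
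so that $Q_1 = R_1 = Q_2 = 1$ and $R_2 = Z$.
The only property of $F$ that we used is the bound $|u'| \leq F'$, and here we may take $F = Z$.
This gives
\[
G = \left( \begin{array}{cc|cc}
1 & 1 & 2-Z & 2-Z \\
1 & 0 & 2-Z & 2-Z \\
\hline
Z & Z & 2-Z & 1 \\
Z & Z & 1 & 0
\end{array} \right).
\]
For both players, $(1,0,0,0)$ is optimal when $z \leq 1$, and $(0,0,1/z,1-1/z)$ is optimal when $z \geq 1$.

The seven closure properties mentioned in the introduction now follow from Theorem~\ref{theorem:main},
because the class of continuous piecewise rational functions has all of them.
In the case of products, this also avoids a difficulty in the arXiv version of Ashkenazi-Golan, Solan, and Zseleva (2020).
The proof of their Statement~(A.7) asserts that if two games with nonnegative values are played side by side
and their payoffs are multiplied, then so are their values.
This can fail when some payoffs are negative.
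The game with one column and the two payoffs $1$ and $-2$ has value $1$,
while its product with itself has one column with payoffs $1,-2,-2,4$, and value $4$.

Finally, suppose that $u$ is continuous and coincides with a polynomial $P_{kk}$ on each $I_k$.
Then Statement~(B.2) gives $u = \max_i \min_j P_{ij}$,
which is the well-known one-variable case of the Pierce-Birkhoff Conjecture.
Our game extends this formula by letting the players randomize on the diagonal, which is how the denominators arise.
The conjecture holds for two variables (Mah\'e, 1984),
and Lai, Lim, and Ren (2026) have recently given a counterexample in higher dimension.
Our proof of~(B.2) relies on the order of the real line, and we make no claim about games with several parameters.

\begin{thebibliography}{9}

\bibitem{ASZ}
G. Ashkenazi-Golan, E. Solan, and A. Zseleva (2020)
Characterizing the value functions of polynomial games,
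\emph{Operations Research Letters}, 48, 93--95. Preprint: arXiv:1910.06798.

\bibitem{DKS}
M. Dresher, S. Karlin, and L.S. Shapley (1950)
Polynomial games,
\emph{Contributions to the Theory of Games}, 1, 161--180.

\bibitem{LLR}
Z. Lai, L.-H. Lim, and J. Ren (2026)
Pierce-Birkhoff conjecture is false,
arXiv:2609.10420.

\bibitem{Madden}
J.J. Madden (1989)
Pierce-Birkhoff rings,
\emph{Archiv der Mathematik}, 53, 565--570.

\bibitem{Mahe}
L. Mah\'e (1984)
On the Pierce-Birkhoff conjecture,
\emph{Rocky Mountain Journal of Mathematics}, 14, 983--985.

\bibitem{Ovchinnikov}
S. Ovchinnikov (2002)
Max-min representation of piecewise linear functions,
\emph{Beitr\"age zur Algebra und Geometrie}, 43, 297--302.

\bibitem{SS}
L.S. Shapley and R.N. Snow (1950)
Basic solutions of discrete games,
\emph{Contributions to the Theory of Games}, 1, 27--35.

\end{thebibliography}

\end{document}
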